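# Short Proofs and Sharp Bounds for Dynamic Averaging with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the analysis by Kamp, Bothe, Boley, and Mock of a distributed online learning protocol that averages kernel models only when they diverge. Their main theorem bounds the extra loss of this protocol over periodic averaging. We show that the theorem is false as stated, so it has no proof at full strength. We prove a corrected bound by a short, self-contained argument, show that each of its terms is necessary, and determine exactly when the original inequality holds. In addition, we prove their communication theorem at full strength by a direct counting argument.

## 1 Introduction

We consider $m$ online learners that process separate data streams and occasionally replace their models by the joint average. A periodic protocol $\mathcal P$ averages every $b$ rounds. The dynamic protocol $\mathcal D$ of Kamp et al. [2] averages only when the variance of the models exceeds a threshold $\Delta$. Kamp, Bothe, Boley, and Mock [1] carried this protocol over to kernel models, whose updates may be compressed with an error of at most $\epsilon$. For $\gamma$-loss-proportional convex updates (Sec. 2), their main theorem [1, Thm. 4] asserts that the cumulative losses after $T$ rounds satisfy

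$$L_{\mathcal D}\le L_{\mathcal P}+\frac{T}{\gamma^2}\,(\Delta+2\epsilon^2).\tag{1}$$

A small example shows that this is false. Two learners hold real numbers, both initially $0$. On seeing a label $y$, a learner with model $f$ suffers the loss $|f-y|$ and moves to $y$. This is a Passive Aggressive update [8] with $\gamma=1$ and $\epsilon=0$. Let $\Delta=b=1$, and let the two labels in round $t$ be $(-1)^t$ and $-(-1)^t$. The periodic protocol always predicts $0$, so $L_{\mathcal P}=2T$. The dynamic protocol never averages, so $L_{\mathcal D}=4T-2$. Hence (1) fails for every $T\ge3$.

We therefore prove a corrected theorem (Sec. 3). For $b=1$ it reads

$$|L_{\mathcal D}-L_{\mathcal P}|\le\frac{mT}{\gamma}\left(\sqrt\Delta+2\epsilon\sqrt T\right).$$

The proof attaches the accumulated loss difference, as one extra coordinate, to the difference of the two runs, and follows the length of the resulting vector. It needs only the variational inequality for convex projections, Pythagoras' theorem, and the triangle and Cauchy–Schwarz inequalities. We then prove the other theorem of that paper, the communication bound [1, Thm. 7].

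Several ingredients come from earlier work. Comparing two runs through their distance is the approach of [1,2]. The inequality in our Lm. 1 is quoted in [1] as Lm. 4 of [2]; it is a form of the classical firm nonexpansiveness of relaxed projections [6], and we prove it in full. Viewing the average as a projection in a product space goes back to Pierra [10]. Summing the errors of inexact nonexpansive iterations is standard [7], and firmly nonexpansive local updates with periodic averaging are studied in [9]. Charging synchronizations to the drift of the models is due to [3]. A bound of the same shape as (1) appears later in [5]. We know of no earlier counterexample to (1). Consequences and limitations are discussed in Sec. 4.

## 2 Distributed Online Learning with Kernels

In this section, we recall the protocols and update rules and record the one property of averaging that we need.

*Preliminaries:* Models lie in a real Hilbert space $\mathcal H$, e.g., a reproducing kernel Hilbert space. A **configuration** is a tuple $\mathbf f=(f^1,\dots,f^m)\in\mathcal H^m$. Its **average** and **divergence** are

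$$\bar f=\frac1m\sum_{i=1}^m f^i,\qquad \delta(\mathbf f)=\frac1m\sum_{i=1}^m\|f^i-\bar f\|^2 .$$

In round $t$, learner $i$ receives an input $z_t^i=(x_t^i,y_t^i)$, suffers the loss $\ell(f_t^i,z_t^i)\ge0$, and updates its model. The protocol may then **synchronize**, i.e., replace all models by their average. The **cumulative loss** is $L=\sum_{t=1}^T\sum_{i=1}^m\ell(f_t^i,z_t^i)$.

The **periodic protocol** $\mathcal P$ synchronizes when $b\mid t$. The **dynamic protocol** $\mathcal D$ synchronizes when the updated configuration $\mathbf u$ has $\delta(\mathbf u)>\Delta$, where $\Delta>0$. In the variant with **local conditions**, it instead synchronizes when $\|u^i-r\|^2>\Delta$ for some $i$. Here $r$ is the average at the last synchronization, or the initial average before the first one.

*Update Rules:* A **convex update rule** has the form

$$\varphi(f,z)=f+\tau_z\,(\pi_z f-f),$$

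where $\tau_z\in(0,1]$ and $\pi_z$ is the projection onto a nonempty closed convex set $\Gamma_z$. It is **$\gamma$-loss-proportional** if

$$\|f-\varphi(f,z)\|=\gamma_z\,\ell(f,z)$$

for a factor $\gamma_z\ge\gamma>0$ that does not depend on $f$. For instance, the Passive Aggressive update with kernel $k$ has $\gamma_z=k(x,x)^{-1/2}$. This definition takes literally the proportionality described in [1]. The formal definition in [3] asks only for $\|f-\varphi(f,z)\|\ge\gamma\,\ell(f,z)$. Our counterexamples to (1) in Prop. 3 satisfy both versions, and we treat the one-sided version after Cor. 4.

A rule $\widetilde\varphi$ is an **$\epsilon$-approximation** of $\varphi$ if $\|\widetilde\varphi(f,z)-\varphi(f,z)\|\le\epsilon$ for all $f$ and $z$. Rules act on configurations learner by learner, and we omit the input when it is clear.

*Averaging as a Projection:* Give $\mathcal H^m$ the Hilbert norm $\|\mathbf f\|^2=\frac1m\sum_i\|f^i\|^2$. Then $\sigma\mathbf f=(\bar f,\dots,\bar f)$ is the orthogonal projection onto the constant configurations, and $\delta(\mathbf f)=\|\mathbf f-\sigma\mathbf f\|^2$. By Pythagoras' theorem,

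$$\|\mathbf u-\sigma\mathbf v\|^2=\delta(\mathbf u)+\|\sigma(\mathbf u-\mathbf v)\|^2\le\delta(\mathbf u)+\|\mathbf u-\mathbf v\|^2 .\tag{2}$$

Taking $\mathbf v=(r,\dots,r)$ in the equality gives

$$m\,\delta(\mathbf u)\le\sum_{i=1}^m\|u^i-r\|^2 .\tag{3}$$

Thus, in both variants of $\mathcal D$, a configuration that is not synchronized has divergence at most $\Delta$.

## 3 Performance Guarantees

We first bound the loss, then show that the bound is sharp, and finally bound the communication. We start with a single update.

**Lemma 1.** *For a $\gamma$-loss-proportional convex update rule $\varphi$, any input, and any $f,g\in\mathcal H$,*

$$\|\varphi(f)-\varphi(g)\|^2+\gamma^2\big(\ell(f)-\ell(g)\big)^2\le\|f-g\|^2 .$$

*Proof.* Let $h=(f-\varphi(f))-(g-\varphi(g))=\tau\big((f-\pi f)-(g-\pi g)\big)$. The projection satisfies $\langle f-\pi f,\,\pi f-\pi g\rangle\ge0$ and $\langle g-\pi g,\,\pi g-\pi f\rangle\ge0$. Adding these gives $\langle h,\pi f-\pi g\rangle\ge0$. Since

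$$\varphi(f)-\varphi(g)=\pi f-\pi g+(1/\tau-1)\,h,$$

also $\langle h,\varphi(f)-\varphi(g)\rangle\ge0$. Squaring $f-g=(\varphi(f)-\varphi(g))+h$ therefore yields $\|f-g\|^2\ge\|\varphi(f)-\varphi(g)\|^2+\|h\|^2$. Finally, $\|h\|\ge\gamma_z|\ell(f)-\ell(g)|$ by the reverse triangle inequality. ∎

With this, we can compare the two protocols.

**Theorem 2.** *Let $\mathcal D$ (in either variant) and $\mathcal P$ run an $\epsilon$-approximation $\widetilde\varphi$ of a $\gamma$-loss-proportional convex update rule $\varphi$ on the same inputs. Let $\mathbf d_t$ and $\mathbf p_t$ be their configurations at the start of round $t$, with $\mathbf d_1=\mathbf p_1$. Let $W$ be the sum of $\delta(\mathbf p_{t+1})$ over the rounds $t\le T$ in which $\mathcal D$ synchronizes and $\mathcal P$ does not. Then*

$$|L_{\mathcal D}-L_{\mathcal P}|\le\frac{m\sqrt T}{\gamma}\left(\sqrt{\frac{T\Delta}{b}+W}+2\epsilon T\right).\tag{4}$$

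*Proof.* Define $e_t\ge0$ and $\Phi_t$ by

$$e_t^2=\frac{\gamma^2}{m}\sum_{s=1}^t\sum_{i=1}^m\big(\ell(d_s^i)-\ell(p_s^i)\big)^2,\qquad \Phi_t=\big\|(\mathbf d_{t+1}-\mathbf p_{t+1},\,e_t)\big\|,$$

where the norm is that of the Hilbert space $\mathcal H^m\oplus\mathbb R$. Then $\Phi_0=0$. We follow this vector through the three stages of round $t$.

*Update.* Averaging Lm. 1 over the learners gives $\|(\varphi(\mathbf d_t)-\varphi(\mathbf p_t),\,e_t)\|\le\Phi_{t-1}$.

*Compression.* Let $\mathbf u=\widetilde\varphi(\mathbf d_t)$ and $\mathbf v=\widetilde\varphi(\mathbf p_t)$. The triangle inequality gives $\|(\mathbf u-\mathbf v,\,e_t)\|\le\Phi_{t-1}+2\epsilon$.

*Synchronization.* If both protocols or neither synchronize, their distance does not grow, and we set $\kappa_t=0$. If only $\mathcal P$ synchronizes, then by (2) the squared distance grows by at most $\kappa_t=\delta(\mathbf u)\le\Delta$. If only $\mathcal D$ does, then by symmetry it grows by at most $\kappa_t=\delta(\mathbf v)=\delta(\mathbf p_{t+1})$.

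Altogether, $\Phi_t^2\le(\Phi_{t-1}+2\epsilon)^2+\kappa_t$. With $K_t=\kappa_1+\dots+\kappa_t$, induction gives $\Phi_t\le\sqrt{K_t}+2\epsilon t$, because

$$\big(\sqrt{K_{t-1}}+2\epsilon t\big)^2+\kappa_t\le\big(\sqrt{K_t}+2\epsilon t\big)^2 .$$

Since $\mathcal P$ synchronizes at most $T/b$ times, $K_T\le T\Delta/b+W$. The Cauchy–Schwarz inequality over the $mT$ loss differences gives $|L_{\mathcal D}-L_{\mathcal P}|\le m\sqrt T\,e_T/\gamma$, and $e_T\le\Phi_T$. ∎

For $b=1$ we have $W=0$. The proof uses the threshold only in rounds with $b\mid t$. It therefore also covers a dynamic protocol that tests its condition only in those rounds, as in [4], and then $W=0$ for every $b$.

We now show that each of the three terms in (4) is needed.

**Proposition 3.** *Let $m\ge2$ and $\gamma,\Delta>0$. There are instances of Thm. 2 with the following properties.*

*(a) For $\epsilon=0$, any $b$, and any $T\ge b$, we have $W=0$ and*
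$$L_{\mathcal D}-L_{\mathcal P}=\frac{m(T-b)}{\gamma}\sqrt{\Delta/b}.$$

*(b) For $\epsilon=0$, any $b\ge2$, and any multiple $T$ of $b$, the quantity $W$ is arbitrarily large and*
$$L_{\mathcal D}-L_{\mathcal P}=\frac m\gamma\sqrt{(1-1/b)\,TW}.$$

*(c) For any $\epsilon>0$, $b=1$, and $T=2n+1\ge3$, we have $W=0$ and*
$$L_{\mathcal D}-L_{\mathcal P}\ge\frac{m\epsilon}{\gamma}\,n\sqrt{2n-1}.$$

*Proof.* We use a Euclidean space with the linear kernel, unit vectors $x$, and initial models $0$. Let

$$\ell(f,x,y)=|\langle f,x\rangle-y|/\gamma,\qquad \varphi(f,x,y)=f+(y-\langle f,x\rangle)\,x .$$

The rule projects onto a hyperplane, and its step has length exactly $\gamma\ell$. Fix unit vectors $w^1,\dots,w^m\in\mathbb R^2$ with sum zero, e.g., the $m$-th roots of unity. The constructions work for both variants of $\mathcal D$.

(a) Let $\mathcal H$ be the orthogonal sum of $b$ planes and let $s=\sqrt{\Delta/b}$. In round $t=qb+j$ with $1\le j\le b$, learner $i$ receives the copy of $w^i$ in plane $j$, with label $(-1)^qs$.

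Under $\mathcal D$, its model has component $0$ or $\pm sw^i$ in each plane, and hence squared norm at most $\Delta$. By (3) with $r=0$, the protocol never synchronizes. Each learner thus loses $s/\gamma$ in each of the first $b$ rounds and $2s/\gamma$ in every later round. Under $\mathcal P$, every synchronization resets all models to $0$, so each loss equals $s/\gamma$.

(b) Let $\mathcal H=\mathbb R^2$, take any $s>\sqrt\Delta$, and give learner $i$ the input $(w^i,s)$ in every round. Each update produces the configuration $(sw^1,\dots,sw^m)$, which has average $0$ and divergence $s^2$. Thus $\mathcal D$ resets to $0$ in every round, and $L_{\mathcal D}=mTs/\gamma$. The protocol $\mathcal P$ suffers loss only in the first round of each period, so $L_{\mathcal P}=mTs/(b\gamma)$. Moreover, $W=(1-1/b)Ts^2$.

(c) Let $\mathcal H=\mathbb R^2$ and $\widetilde\varphi(0,z)=\varphi(0,z)$. For $f\ne0$, put $g=\varphi(f,z)$ and $\widetilde\varphi(f,z)=g+\epsilon g/\|g\|$, where $g/\|g\|$ is read as $w^1$ if $g=0$.

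In round 1, learner $i$ receives $(w^i,\sqrt\Delta)$. Both protocols suffer the same loss. Afterwards $\mathcal D$ holds the models $\sqrt\Delta\,w^i$, while $\mathcal P$ resets to $0$. All later labels are $0$, so $\mathcal P$ stays at $0$ and suffers no further loss.

In round 2, learner $i$ receives $x=w^i$, and all models of $\mathcal D$ become $\epsilon w^1$. From then on, all learners receive the same input and share one model $d$. For $n-1$ rounds we choose $x\perp d$, which increases $\|d\|$ to $n\epsilon$. In each of the last $n$ rounds we choose $x$ with $\langle d,x\rangle=\epsilon\sqrt{2n-1}$, which is possible since $2n-1\le n^2$. Every learner then loses $\epsilon\sqrt{2n-1}/\gamma$. The projection shortens $d$ to length $(n-1)\epsilon$, and $\widetilde\varphi$ restores the length $n\epsilon$. ∎

Thus, as $T\to\infty$, the $\Delta$-term of (4) has the best possible constant. The $W$-term is optimal within a factor of $\sqrt2$, and the $\epsilon$-term within a factor of $4$. We can now say exactly how much of (1) is true. The statement in [1] contains $\epsilon$ but writes the recursions with the exact rule $\varphi$, so we treat both readings.

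**Corollary 4.** *Fix $m\ge2$, $b\ge1$, $\gamma,\Delta>0$, and $\epsilon\ge0$. With exact updates, (1) holds for all $T$, all $\gamma$-loss-proportional convex rules, and all inputs if and only if*

$$b=1\quad\text{and}\quad m\gamma\sqrt\Delta\le\Delta+2\epsilon^2 .$$

*If $\epsilon>0$ and $\epsilon$-approximate updates are allowed, then (1) has a counterexample for every such choice of parameters.*

*Proof.* For exact updates and $b=1$, Thm. 2 bounds the extra loss by $mT\sqrt\Delta/\gamma$, which proves sufficiency. Necessity follows from Prop. 3(b) if $b\ge2$, and from Prop. 3(a) with $T\to\infty$ if $b=1$. For approximate updates, use Prop. 3(b) if $b\ge2$, and Prop. 3(c) with $T\to\infty$ if $b=1$. ∎

Note that (1) also fails in expectation for i.i.d. data. Use the loss and rule of Prop. 3 with $\mathcal H=\mathbb R$, $x=1$, $b=1$, $\epsilon=0$, and labels uniform on $[-s,s]$, where $s=\sqrt\Delta$. A model $f\in[-s,s]$ has expected loss $(s^2+f^2)/(2s\gamma)$, and $\mathcal D$ never synchronizes. After round 1, $\mathbb E f^2$ equals $s^2/3$ under $\mathcal D$ and $s^2/(3m)$ under $\mathcal P$. The expected extra loss is therefore $(m-1)(T-1)\sqrt\Delta/(6\gamma)$. For $m,T\ge2$ and small $\Delta$, this exceeds $T\Delta/\gamma^2$.

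Suppose next that a convex rule satisfies only the one-sided condition $\|f-\varphi(f)\|\ge\gamma\ell(f)$. Then Thm. 2 applies to the larger loss $\ell'(f)=\|f-\varphi(f)\|/\gamma$. It gives $L_{\mathcal D}\le L'_{\mathcal P}+R$, where $R$ is the right-hand side of (4). If also $\|f-\varphi(f)\|\le\eta\,\ell(f)$, we obtain

$$L_{\mathcal D}\le\frac\eta\gamma\,L_{\mathcal P}+R .$$

The one-sided condition alone allows no bound in terms of $L_{\mathcal P}$ and the parameters. To see this, take the example of Sec. 1, redefine the loss of the model $0$ to be $0$, and give both learners the label $Y\ge1$ in round 2. For $T=2$, we get $L_{\mathcal P}=0$ and $L_{\mathcal D}=2Y$.

We now turn to communication, using the cost model of [1]. Models are support vector expansions. A coefficient costs $B_\alpha$ bytes and a support vector costs $B_x$ bytes. At a synchronization, each learner sends a coordinator all its coefficients and the support vectors it has added since the last synchronization. The coordinator returns all coefficients of the average and the support vectors that this learner lacks.

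As in the proofs of [1], all learners start from the same model and support sets do not shrink. Thus their union $\overline S_T$ at the end of round $T$ contains every support vector used so far. Let $V$ be the number of synchronizations of $\mathcal D$ and $C_{\mathcal D}$ the number of bytes it sends.

**Theorem 5.** *Let $\widetilde\varphi$ be any update rule with $\|f-\widetilde\varphi(f,z)\|\le\eta\,\ell(f,z)$. Then both variants of $\mathcal D$ satisfy*

$$C_{\mathcal D}\le\frac{\eta}{\sqrt\Delta}\,L_{\mathcal D}\cdot 2m|\overline S_T|B_\alpha+m|\overline S_T|B_x .$$

*For the variant that tests the divergence, $\sqrt\Delta$ can be replaced by $\sqrt{m\Delta}$.*

*Proof.* Cut the rounds into blocks after each synchronization. Consider a block that ends in a synchronization, and let $\Lambda$ be its total loss. All learners enter it with the same model $r$ and reach a configuration $\mathbf u$ just before averaging. By the triangle inequality,

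$$\Big(\sum_i\|u^i-r\|^2\Big)^{1/2}\le\sum_i\|u^i-r\|\le\eta\Lambda .$$

The left-hand side exceeds $\sqrt\Delta$ if a local condition is violated. By (3), it exceeds $\sqrt{m\Delta}$ if $\delta(\mathbf u)>\Delta$. Summing over the blocks gives $V\le\eta L_{\mathcal D}/\sqrt\Delta$ and $V\le\eta L_{\mathcal D}/\sqrt{m\Delta}$, respectively.

Now consider one of the $m$ links to the coordinator. Each synchronization sends at most $|\overline S_T|$ coefficients over it in each direction. A support vector crosses it at most once, because afterwards that vector is neither new at the learner nor missing there. Hence $C_{\mathcal D}\le m|\overline S_T|\,(2VB_\alpha+B_x)$. ∎

The first bound is exactly that of [1, Thm. 7].

## 4 Discussion

The two theorems of [1] fare differently. The communication bound holds as stated. Its proof needs neither a count of violations per learner nor an analysis of the continuously synchronizing protocol. The loss bound has to be replaced by (4).

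The derivation of (1) in [1] breaks in four places:

- Its compression lemma omits the cross term that arises when $\|\varphi(f)-\varphi(g)\|+2\epsilon$ is squared.
- Its synchronization inequality is also applied in rounds where only $\mathcal D$ averages, which omits $W$.
- A factor $m$ is lost in passing from averages over the learners to sums.
- A bound on the sum of squared loss differences is read as a bound on the sum of the differences.

The correction affects the choice of the threshold. For exact updates, $b=1$, and thresholds $\Delta_t$, the proof of Thm. 2 bounds the extra loss by $\frac m\gamma\big(T\sum_{t\le T}\Delta_t\big)^{1/2}$. The instance of Prop. 3(a) with labels $(-1)^t\sqrt{\Delta_t}$ has extra loss $\frac m\gamma\sum_{t<T}\sqrt{\Delta_t}$. For the schedule $\Delta_t=t^{-1/2}$ proposed in [1], the worst case is therefore of order $T^{3/4}$ rather than $\sqrt T$. The claims in [1] that the dynamic protocol retains the loss bound of a serial learner rest on (1), and we do not re-establish them.

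Two points concern model compression. First, if discarded support vectors are removed from the support sets, they may have to be sent again. If the union of the support sets has size at most $N$ at every synchronization, each link carries at most $2N$ coefficients and $N$ support vectors per synchronization. Hence $C_{\mathcal D}\le mN(2B_\alpha+B_x)V$, with $V$ bounded as before. Second, the errors in Prop. 3(c) are adversarial. Specific schemes, such as truncating small coefficients, may admit a better dependence on $\epsilon$, but a proof would have to use more than the size of the error.

## References

1. Kamp, M., Bothe, S., Boley, M., Mock, M.: Communication-efficient distributed online learning with kernels. In: ECML PKDD (2016). arXiv:1911.12899
2. Kamp, M., Boley, M., Keren, D., Schuster, A., Sharfman, I.: Communication-efficient distributed online prediction by dynamic model synchronization. In: ECML PKDD, pp. 623–639 (2014). Its statements are cited here as reported in [1,3].
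3. Kamp, M., Boley, M., Mock, M., Keren, D., Schuster, A., Sharfman, I.: Adaptive communication bounds for distributed online learning. arXiv:1911.12896
4. Kamp, M., Adilova, L., Sicking, J., Hüger, F., Schlicht, P., Wirtz, T., Wrobel, S.: Efficient decentralized deep learning by dynamic model averaging. In: ECML PKDD (2018). arXiv:1807.03210
5. Heppe, L., Kamp, M., Adilova, L., Heinrich, D., Piatkowski, N., Morik, K.: Resource-constrained on-device learning by dynamic averaging. arXiv:2009.12098
6. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
7. Combettes, P.L.: Quasi-Fejérian analysis of some optimization algorithms. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 115–152. Elsevier (2001)
8. Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., Singer, Y.: Online passive-aggressive algorithms. Journal of Machine Learning Research 7, 551–585 (2006)
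9. Malinovsky, G., Kovalev, D., Gasanov, E., Condat, L., Richtárik, P.: From local SGD to local fixed-point methods for federated learning. In: ICML (2020). arXiv:2004.01442
10. Pierra, G.: Decomposition through formalization in a product space. Mathematical Programming 28, 96–115 (1984)
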